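# One Coin Suffices: A Short Proof of the Sharp Coverage Bound for Private Full-Data Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy (DP) makes it possible to train and calibrate a conformal predictor on the same data at a controlled cost in coverage. Cho and Awan (2026) determined this cost. If an $f$-DP predictor has coverage $1-\alpha$ when its input includes the test point, then it has coverage at least $f(\alpha)$ without that point, and no larger bound is valid. Their proof of sharpness perturbs a large histogram with a canonical noise distribution, whose existence is a separate theorem. We replace this construction by one biased coin, whose privacy is verified by checking four tests. The proof uses only the basic properties of a tradeoff function, and it attains $f(\alpha)$ exactly under every data distribution. We also give a short direct proof of Cho and Awan's refined coverage bounds for stable training mechanisms.

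## 1 Introduction

Predictions made from sensitive data should report their uncertainty and protect the individuals in the sample. Conformal prediction (CP) (Vovk et al., 2005) and differential privacy (DP) (Dwork et al., 2006) are standard tools for these tasks. They are usually combined by holding out a calibration set (Angelopoulos et al., 2022).

Cho and Awan (2026) showed that privacy itself can stand in for the held-out set. They compare a predictor computed from the sample $D_n$ with an oracle computed from $D_{n+1}$, which also contains the test point. Their main theorem (Theorem 2 there) says that $f$-DP turns oracle coverage $1-\alpha$ into actual coverage at least $f(\alpha)$, and that this constant is sharp. The lower bound is an application of Jensen's inequality. Most of the work lies in sharpness, which they prove with an additive noise distribution that reproduces the entire curve $f$. The theorem, however, concerns one point of that curve. This raises a question:

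> *How little must a mechanism release to attain the worst coverage that DP allows?*

We show that one bit is enough. Toss a coin whose probability of heads is $1-\alpha$ on datasets with more than $n$ entries and $f(\alpha)$ on all others. Predict every label on heads and no label on tails. The two coverage probabilities are then the two biases, and convexity of $f$ shows that the coin is private.

### 1.1 Related Literature and Our Contributions

Two lines of research are relevant: coverage guarantees derived from DP, and private mechanisms with binary output.

The closest work is Cho and Awan (2026), which contains the only earlier proof of sharpness known to us. Wu et al. (2026) obtain coverage guarantees by an oracle comparison under $(\varepsilon,\delta)$-DP. The combination of $f$-DP with Jensen's inequality appears earlier in Kulynych et al. (2025), for attack risk and generalization. Our proof of the lower bound is Cho and Awan's argument, and we claim no novelty for it.

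Releasing a biased coin is randomized response (Warner, 1965). The description of privacy by a region of testing errors is due to Wasserman and Zhou (2010), Kairouz et al. (2017), and Dong et al. (2022). Our Lemma 1 is a special case of the criterion for private binary outputs in Awan and Vadhan (2023, Lemma 4.1), and we prove it in full. Riess et al. (2026) use the same kind of Bernoulli pair and convexity argument to show that a conversion from Rényi DP is optimal. The predictor that randomly returns everything or nothing is a folklore example in CP. Our observation is that these elementary objects already settle the sharpness question.

The contributions are as follows.

- **A shorter proof.** We prove the sharp coverage theorem with no noise distribution, histogram, threshold calculation, or collision estimate. In particular, we do not use the existence theorem for canonical noise distributions (Awan and Vadhan, 2023, Theorem 3.9).
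- **A stronger conclusion.** The earlier example comes within any $\gamma>0$ of $f(\alpha)$ for a specially chosen distribution. Ours attains $f(\alpha)$ for every distribution. It also covers perfect privacy, $f(t)=1-t$, for which no canonical noise distribution is available.
- **The refined guarantee.** We derive both parts of Cho and Awan's second coverage theorem (Theorem 3 there) from one counting argument.

Section 2 fixes the definitions. Section 3 describes the coin and its privacy, Section 4 states the coverage results, and Section 5 concludes. Supplementary Section A contains all proofs. The main theorem needs only Sections A.1 and A.2.

## 2 Background and Motivation

This section recalls the setting of Cho and Awan (2026) and explains why a coin is the natural extremal example.

### 2.1 Differential Privacy

Datasets are *adjacent* when they differ by the addition or deletion of one entry. A test of a null law $Q$ against an alternative $Q'$ is a measurable function $\phi$ with values in $[0,1]$. Its *error pair* is
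$$
(a_\phi,b_\phi)=\bigl(\mathbb E_Q\phi,\;1-\mathbb E_{Q'}\phi\bigr),
$$
and $T(Q,Q')(t)=\inf\{b_\phi:a_\phi\le t\}$.

A *tradeoff function* is a convex, continuous, non-increasing function $f:[0,1]\to[0,1]$ with $f(t)\le 1-t$. It is *symmetric* if $f(b)=\inf\{a:f(a)\le b\}$ for all $b$.

**Definition 1** ($f$-DP; Dong et al., 2022). For a symmetric tradeoff function $f$, a mechanism $M$ is $f$-DP if $T(M(D),M(D'))\ge f$ whenever $D$ and $D'$ are adjacent.

As in Cho and Awan (2026, Definition 1), symmetry is part of the definition. We work with the region above the graph,
$$
E_f=\{(a,b)\in[0,1]^2:b\ge f(a)\}.
$$
Since $f$ is non-increasing, $T(Q,Q')\ge f$ says exactly that every error pair lies in $E_f$. The properties of $f$ give two properties of this region.

- **(E1)** $E_f$ is convex and contains every $(a,b)\in[0,1]^2$ with $a+b\ge1$. This holds because $f$ is convex and $f(a)\le1-a$.
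- **(E2)** If $(a,b)\in E_f$, then $(b,a)\in E_f$. This holds because $f(a)\le b$ implies $f(b)\le a$ by symmetry.

### 2.2 Conformal Prediction

Let $(X_i,Y_i)$, $1\le i\le n+1$, be i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$, and let $D_m$ consist of the first $m$ pairs. A *prediction-set map* assigns a set $C(w,x)\subseteq\mathcal Y$ to a mechanism output $w$ and a covariate $x$. Coverage events are assumed measurable, and the internal randomness of a mechanism is independent of the data. Write
$$
c_m=\mathbb P\bigl(Y_{n+1}\in C(M(D_m),X_{n+1})\bigr),\qquad m\in\{n,n+1\}.
$$
In CP, exchangeability controls the *oracle coverage* $c_{n+1}$. The user receives the *actual coverage* $c_n$.

### 2.3 Intuition on a coin versus a histogram

Once the data are fixed, coverage depends on the output only through one bit, which records whether the set contains $Y_{n+1}$. In an extremal example, this bit should have mean $1-\alpha$ under $D_{n+1}$ and mean $f(\alpha)$ under $D_n$. Cho and Awan produce such a bit by adding canonical noise to a histogram count and thresholding the result. We release the bit directly. We then need only fit two Bernoulli laws inside the privacy constraint, instead of constructing a location family that matches the constraint everywhere.

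## 3 The Coin Mechanism and Privacy Guarantee

We first give the construction and then state its privacy guarantee. Fix a symmetric tradeoff function $f$ and $\alpha\in(0,1)$.

### 3.1 Overall Procedure

Let
$$
Q_1=\operatorname{Bernoulli}(1-\alpha),\qquad Q_0=\operatorname{Bernoulli}(f(\alpha)).
$$
Given $n$, define a mechanism and a prediction-set map by
$$
M^\star(D)\sim\begin{cases}Q_1,&|D|>n,\\ Q_0,&|D|\le n,\end{cases}
\qquad\qquad
C^\star(w,x)=\begin{cases}\mathcal Y,&w=1,\\ \varnothing,&w=0.\end{cases}
\tag{1}
$$
Here $|D|$ counts entries with multiplicity. The mechanism is defined on all datasets and is permutation invariant.

### 3.2 Privacy Analysis

**Lemma 1** (Privacy of the coin). *For all $i,j\in\{0,1\}$, we have $T(Q_i,Q_j)\ge f$. In particular, $M^\star$ is $f$-DP.*

The lemma does not depend on the rule that chooses between the two biases. Proposition 1 below uses it with a different rule.

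## 4 Coverage Analysis

We first treat the guarantee that follows from DP alone, and then the guarantee available under model stability.

### 4.1 A Universal Coverage Guarantee from DP

**Theorem 1.** *Fix a symmetric tradeoff function $f$, $\alpha\in(0,1)$, and $n\in\mathbb N$.*

*(i)* **(Lower bound.)** *For every distribution $P$, every $f$-DP mechanism $M$, and every prediction-set map $C$,*
$$
c_{n+1}\ge1-\alpha\quad\Longrightarrow\quad c_n\ge f(\alpha).
$$

*(ii)* **(Exact attainment.)** *There are an $f$-DP mechanism $M$ and a prediction-set map $C$ such that, for every distribution $P$,*
$$
c_{n+1}=1-\alpha\qquad\text{and}\qquad c_n=f(\alpha).
$$

Theorem 1 contains Theorem 2 of Cho and Awan (2026). The first parts are identical. Their second part fixes $f$, $\alpha$, $n$, and $\gamma>0$, and asks for some $P$, some $f$-DP mechanism $M$, and some $C$ with $c_{n+1}\ge1-\alpha$ and $c_n\le f(\alpha)+\gamma$.

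**Remark 1** (Idea of the proof). Both parts use the convexity of $E_f$. In part (i), the point $(1-c_{n+1},c_n)$ is an average of error pairs over the data. In part (ii), each error pair for the coin is an average over four deterministic tests.

The mechanism in (1) sees only the size of its input. One may ask whether the simplification survives when the loss of coverage must come from memorizing observations, as it does in the earlier example. It does, with one coin per label.

**Proposition 1** (Sharpness by memorization). *Let $\mathcal Y=\{1,\dots,K\}$. Let $M(D)$ be the random subset of $\mathcal Y$ that includes each label independently, with probability $1-\alpha$ if the label occurs in $D$ and with probability $f(\alpha)$ otherwise. Put $C(w,x)=w$. Then $M$ is $f$-DP. If $Y$ is uniform under $P$, then for every $n$,*
$$
c_{n+1}=1-\alpha\qquad\text{and}\qquad c_n\le f(\alpha)+n/K.
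$$

Taking $K\ge n/\gamma$ gives a second proof of the original sharpness statement. The large uniform alphabet is Cho and Awan's idea. Randomizing an indicator vector bit by bit is the unary encoding used in local DP (Erlingsson et al., 2014; Wang et al., 2017). Theorem 1 does not rely on this proposition.

### 4.2 Refined Coverage Guarantee with Further Assumptions

We next recall Cho and Awan's procedure, DP-Stabilized Conformal Prediction (DP-SCP). A permutation-invariant training mechanism produces models $\theta_n$ and $\theta_{n+1}$ from $D_n$ and $D_{n+1}$, on a common probability space. For a score function $s$, the *actual* and *ideal* scores are
$$
V_i=s(X_i,Y_i;\theta_n),\qquad W_i=s(X_i,Y_i;\theta_{n+1}),\qquad 1\le i\le n+1.
$$
The ideal scores are exchangeable. Let $q_k$ be the $k$th smallest of them.

Calibration takes a comparison level $R$ and starts from an interval that contains $V_1,\dots,V_n$. At step $j=1,\dots,N$, let $t$ be the current midpoint. The right endpoint moves to $t$ if
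$$
\#\{i\le n:V_i\le t\}+\xi_j\ge R,
\tag{2}
$$
and otherwise the left endpoint moves to $t$. The noises $\xi_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the data and both models. The threshold $\widehat q$ is the final right endpoint, and the test point is covered when $V_{n+1}\le\widehat q$.

The following are Assumptions 1–4 of Cho and Awan (2026).

**Assumption 1.** $\mathbb P(\|\theta_{n+1}-\theta_n\|_2>u_n)\le\delta_n$.

**Assumption 2.** For every $(x,y)$, the map $\theta\mapsto s(x,y;\theta)$ is $L$-Lipschitz.

**Assumption 3.** The ideal scores are almost surely distinct.

**Assumption 4.** There are $\overline f<\infty$ and $\rho>0$ such that $\mathbb P(q_k-\eta\le W_i<q_k)\le\overline f\eta$ for all $1\le i,k\le n+1$ and $0<\eta\le\rho$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $2Lu_n\le\rho$. Let $\beta\in(0,1)$ and $z=\sigma\Phi^{-1}(1-\beta/N)$, where $\Phi$ is the standard normal distribution function. For every $k\in\{1,\dots,n\}$ with $k-1+z\le R$,*
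$$
\mathbb P(V_{n+1}\le\widehat q)\ \ge\ (1-\beta)\Bigl\{\frac{k}{n+1}-2\overline fLu_n-\delta_n\Bigr\}.
$$

Both parts of Theorem 3 of Cho and Awan (2026) follow by substitution. Put $r=\lceil(1-\alpha)(n+1)\rceil$.

- **DP-SCP-F** uses $R=r+m_n+z-1$, where the buffer $m_n\ge0$ is a whole number of ranks and $r+m_n\le n$. Taking $k=r+m_n$ gives coverage at least
$$
(1-\beta)\Bigl\{1-\alpha+\frac{m_n}{n+1}-2\overline fLu_n-\delta_n\Bigr\}.
$$
- **DP-SCP-A** uses $R=r$, under the condition $1\le\lceil r-z\rceil\le n$. Taking $k=\lceil r-z\rceil$ gives coverage at least
$$
(1-\beta)\Bigl\{1-\alpha-\frac{z}{n+1}-2\overline fLu_n-\delta_n\Bigr\}.
$$

The three sources of error are the same as in the original proof. The saving comes from comparing the search directly with the test score. This removes the two auxiliary rank bounds for the search and the comparison between actual and ideal order statistics.

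## 5 Conclusion and Discussion

The sharp coverage bound under $f$-DP follows from the convexity and symmetry of the region above $f$. Averaging over the data gives the lower bound, and averaging over four tests shows that a coin attaining the bound is private.

Our coins are tuned to $\alpha$, which the theorem fixes in advance. The noisy histogram has the further feature that one release serves every $\alpha$, but the theorem does not require this. The coin also shows that no restriction on the data distribution alone can improve the bound $f(\alpha)$. Any better guarantee must restrict the mechanism or the prediction-set map, as Theorem 2 does.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Consider testing $Q_1$ against $Q_0$. There are four deterministic tests of a bit.

| Reject the null | Error pair |
|---|---|
| on output $0$ | $(\alpha,\ f(\alpha))$ |
| on output $1$ | $(1-\alpha,\ 1-f(\alpha))$ |
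| never | $(0,\ 1)$ |
| always | $(1,\ 0)$ |

The first pair lies on the graph of $f$. The other three have coordinate sum at least one, since $\alpha+f(\alpha)\le1$. Every test $\phi:\{0,1\}\to[0,1]$ is a convex combination of these four, and its error pair is the same combination of theirs. By (E1), that pair lies in $E_f$. Hence $T(Q_1,Q_0)\ge f$.

Exchanging the hypotheses and replacing $\phi$ by $1-\phi$ swaps the two errors, so (E2) gives $T(Q_0,Q_1)\ge f$. Finally, $T(Q_i,Q_i)(t)=1-t\ge f(t)$. ∎

### A.2 Proof of Theorem 1

**Step 1. Lower bound.** Condition on $D_{n+1}$. Test the law of $M(D_{n+1})$ against that of $M(D_n)$ by rejecting an output $w$ when $Y_{n+1}\notin C(w,X_{n+1})$. The datasets are adjacent, so the conditional error pair $(a,b)$ satisfies $b\ge f(a)$. Averaging over the data gives $\mathbb Ea=1-c_{n+1}\le\alpha$ and $\mathbb Eb=c_n$. By Jensen's inequality and the monotonicity of $f$,
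$$
c_n\ \ge\ \mathbb Ef(a)\ \ge\ f(\mathbb Ea)\ \ge\ f(\alpha).
$$

**Step 2. Exact attainment.** Take $M^\star$ and $C^\star$ from (1). The mechanism is $f$-DP by Lemma 1. Whatever the data, the set contains $Y_{n+1}$ exactly when the coin shows $1$. This has probability $1-\alpha$ on input $D_{n+1}$ and probability $f(\alpha)$ on input $D_n$. ∎

### A.3 Proof of Proposition 1

**Step 1. Privacy.** View the output as $K$ independent bits, each with law $Q_0$ or $Q_1$. Adding or deleting an entry with label $y$ leaves the joint law of the bits other than bit $y$ unchanged. Integrating any test over those bits therefore gives a test of bit $y$ with the same error pair. By Lemma 1, this pair lies in $E_f$.

**Step 2. Coverage.** The label $Y_{n+1}$ always occurs in $D_{n+1}$, so $c_{n+1}=1-\alpha$. It occurs in $D_n$ with probability at most $n/K$. When it does not, $M(D_n)$ includes it with probability $f(\alpha)$. Thus $c_n\le f(\alpha)+n/K$. ∎

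### A.4 Proof of Theorem 2

Define
$$
G=\Bigl\{\max_{j\le N}\xi_j<z\Bigr\},\qquad
H=\{\|\theta_{n+1}-\theta_n\|_2\le u_n\},\qquad
B=\{W_{n+1}<q_{k+1}-2Lu_n\}.
$$

**Step 1. The three events force coverage.** Work on $G\cap H\cap B$. At least $n+1-k\ge1$ indices $i$ satisfy $W_i\ge q_{k+1}$, and on $B$ none of them is $n+1$. For each of them, $H$ and Assumption 2 give
$$
V_i\ \ge\ q_{k+1}-Lu_n\ >\ W_{n+1}+Lu_n\ \ge\ V_{n+1}.
$$
Hence the right endpoint starts above $V_{n+1}$, and at most $k-1$ training scores are at or below $V_{n+1}$. At any midpoint $t\le V_{n+1}$, the left side of (2) is therefore strictly less than $k-1+z\le R$. The right endpoint never moves to such a point, so $\widehat q>V_{n+1}$.

**Step 2. Probability of the three events.** By exchangeability and Assumption 3, the rank of $W_{n+1}$ is uniform, so $\mathbb P(W_{n+1}<q_{k+1})=k/(n+1)$. The event $\{q_{k+1}-2Lu_n\le W_{n+1}<q_{k+1}\}$ is empty if $Lu_n=0$, and otherwise has probability at most $2\overline fLu_n$ by Assumption 4. With Assumption 1, this gives
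$$
\mathbb P(H\cap B)\ \ge\ \frac{k}{n+1}-2\overline fLu_n-\delta_n.
$$
Each $\xi_j$ is at least $z$ with probability $\beta/N$, so $\mathbb P(G)\ge1-\beta$. Since $G$ is independent of $H\cap B$, Step 1 yields
$$
\mathbb P(V_{n+1}\le\widehat q)\ \ge\ (1-\beta)\,\mathbb P(H\cap B),
$$
and the theorem follows. ∎
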